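\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Count-Matched Adversarial Prediction:\\ Exact Convex Losses for Generic Performance Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct convex losses, with one score per example, that reproduce non-decomposable performance metrics. The minimum of the loss over monotone transformations of the scores is one minus the metric, evaluated after threshold tuning or isotonic calibration. The loss and the metric therefore agree on which model is best, however misspecified the models are. The identity is exact on every sample for F$_\beta$, the Jaccard index, the Matthews correlation coefficient, Cohen's kappa, AUC, precision at $k$ and average precision. For minibatch training it holds in the population, with a uniform error that vanishes as the batch grows. In this second form it extends to every continuous monotone metric of the binary confusion matrix. The construction requires the adversary of adversarial prediction to use the observed number of positive labels. For the metrics listed, the loss takes $O(n\log n)$ operations on a batch of size $n$, except for average precision, where it is a convex quadratic program. We also prove a converse for arbitrary convex losses, and show that AP-Perf and per-example losses can select a model whose F$_1$ score is worse by a constant.
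\end{abstract}

\section{INTRODUCTION}

Classifiers for retrieval, screening and other imbalanced tasks are judged by metrics such as the F$_\beta$ score, the Matthews correlation coefficient (MCC), the area under the ROC curve (AUC) and average precision. These metrics are not averages over single examples, and they are piecewise constant in the scores of the model. Gradient-based training has to optimize something else.

Many substitutes have been designed. Structural SVMs minimize convex upper bounds \citep{joachims,yue,kar}. Other methods tune a threshold on estimated probabilities \citep{kotlowski} or search over cost-sensitive problems \citep{parambath,mao}. \citet{fathony} aimed at a generic solution. Their method, AP-Perf, turns the formula of a metric into a convex minibatch loss that can take the place of cross-entropy. It handles metrics that are affine in the number of true positives once the numbers of predicted and actual positives are fixed. They left area-based and ranking-based metrics open.

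The purpose of such a loss is that a model with a smaller loss should have a better metric. Fisher consistency guarantees this only for the unrestricted minimizer, where cross-entropy with a tuned threshold already succeeds. For accuracy, the hinge loss gives much more. The smallest hinge risk among monotone transformations of a score is twice the error at its best threshold, so the two criteria order all models in the same way. We call a loss with this kind of identity \emph{exact}. As we show below, neither cross-entropy nor AP-Perf is exact for F$_1$.

In this paper we construct exact convex losses for non-decomposable metrics. We add one constraint to the game behind AP-Perf: the adversary must use as many positive labels as the batch contains. For every metric that is a convex functional of the gain curve, the resulting loss $L$ satisfies
\[
\inf_{g\text{ nondecreasing}}L\big(g(s),y\big)=1-\text{metric}(s,y)
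\]
for all scores $s$ and labels $y$. Here the metric is evaluated on the ROC convex hull of $s$. The class contains all six non-decomposable metrics tabulated by \citet{fathony}, the Jaccard index, AUC, precision at $k$ and average precision. The identity passes from minibatches to the population with an explicit error. A discounted version of the game reaches all quasi-convex functionals, and these include every continuous monotone metric of the confusion matrix.

As a consequence, in any model class the regret in the metric is at most the excess surrogate risk plus a term that vanishes with the batch size. We also show that the shape condition cannot be dropped. If a metric fails to be quasi-convex to first order at chance level, then a single problem with three models defeats every convex loss at every batch size.

\section{BACKGROUND}

\subsection{Performance Metrics}
\label{sec:metrics}

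Let $(X,Y)$ be an example with label $Y\in\{0,1\}$ and prevalence $\pi=\Prob(Y=1)\in(0,1)$. A \emph{scorer} is a measurable real function $f$, and $S=f(X)$ is its score. Let $U$ be the rank of $S$ from the top, with ties broken at random. That is, given $S=t$, the variable $U$ is drawn independently of $(X,Y)$ and uniformly from $[\Prob(S>t),\Prob(S\ge t)]$. We call this a \emph{tie interval} if it has positive length. Then $U$ is uniform on $[0,1]$, and $S$ is almost surely a nonincreasing function of $U$.

The \emph{gain curve} $G(\kappa)=\Prob(U\le\kappa,Y=1)$ is the mass of true positives when a fraction $\kappa$ is predicted positive. It is affine on tie intervals. We write $C_f$ for its least concave majorant. This is the ROC convex hull in different coordinates, and it is the gain curve of $f$ after isotonic calibration \citep{fawcett}. For a sample with scores $s\in\R^n$ and labels $y\in\{0,1\}^n$, we write $C_{s,y}$ for the same curve under the empirical distribution.

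Let $\C$ be the set of concave functions on $[0,1]$ with $C(0)=0$ and slopes in $[0,1]$, with the supremum norm. Let $\C_\pi=\{C\in\C:C(1)=\pi\}$. A \emph{metric} is a function $V:\C\to[0,1]$ that is continuous at every curve with $0<C(1)<1$ and is monotone:
\[
A,C\in\C_\pi,\quad A\le C\quad\Longrightarrow\quad V(A)\le V(C).
\]
We abbreviate $V(C_f)$ to $V(f)$. A metric is \emph{convex} if it is convex on every $\C_\pi$. It is \emph{quasi-convex} if its sublevel sets in every $\C_\pi$ are convex.

A \emph{modulus} of $V$ at $\pi$ is a continuous concave nondecreasing function $\omega$ with $\omega(0)=0$ and
\[
|V(B)-V(C)|\le\omega(\|B-C\|)\qquad\text{for all }B\in\C,\ C\in\C_\pi .
\]
By compactness, every metric has one modulus that is valid for all $\pi$ in a given compact subinterval of $(0,1)$.

A confusion matrix is determined by $\pi$ and by the masses $\tau$ and $\kappa$ of true and predicted positives. Let $M(\tau,\kappa,\pi)\in[0,1]$ be continuous, and nondecreasing in $\tau$, on the region $\pi\kappa\le\tau\le\min(\kappa,\pi)$, $0<\pi<1$. Its value at the best, possibly randomized, threshold is the metric
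\begin{equation}
V(C)=\max_{0\le\kappa\le1}M\big(C(\kappa),\kappa,C(1)\big).
\label{eq:threshold}
\end{equation}
Values at $\pi\in\{0,1\}$ can be set arbitrarily. \emph{Every metric of the form \eqref{eq:threshold} is quasi-convex}, because a mixture of two curves lies below their pointwise maximum. It is convex whenever $M$ is convex in $\tau$.

\begin{table}[t]
\centering\small
\caption{Convex metrics. The constants in the moduli depend on $\pi$ and on the parameters $\beta,\kappa_0$. Balanced accuracy is an affine function of informedness.}
\label{tab:metrics}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{NAME}&\textbf{FORMULA}&\textbf{MODULUS}\\
\midrule
F$_\beta$ score&$M=(1+\beta^2)\tau/(\kappa+\beta^2\pi)$&$O(t)$\\
Informedness&$M=(\tau-\pi\kappa)/(\pi(1-\pi))$&$O(t)$\\
Cohen's kappa&$M=2(\tau-\pi\kappa)/(\pi+\kappa-2\pi\kappa)$&$O(t)$\\
Geom.\ mean of precision and recall&$M=\tau/\sqrt{\kappa\pi}$&$O(\sqrt t)$\\
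MCC&$M=(\tau-\pi\kappa)/\sqrt{\kappa(1-\kappa)\pi(1-\pi)}$&$O(\sqrt t)$\\
Jaccard index&$M=\tau/(\kappa+\pi-\tau)$&$O(t)$\\
\midrule
AUC&$V=(\int_0^1C-\pi^2/2)/(\pi(1-\pi))$&$O(t)$\\
Precision in the top fraction $\kappa_0$&$V=C(\kappa_0)/\kappa_0$&$O(t)$\\
Average precision&$V=\frac\pi2+\frac1{2\pi}\int_0^1(C(\kappa)/\kappa)^2\,d\kappa$&$O(t\log(e/t))$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:metrics} gives examples. In its first six rows, the set $\{M\le v\}$ is the region below a concave curve, so \eqref{eq:threshold} is simply the value at the best deterministic threshold. Average precision is the area $\pi^{-1}\int_0^1C'(\kappa)C(\kappa)\kappa^{-1}d\kappa$ under the achievable precision--recall curve \citep{davis}. Integration by parts gives the convex expression in the table.

The moduli follow from the formulas. For average precision, use $|B^2-C^2|/\kappa^2\le\min(1,2\|B-C\|/\kappa)$. For the two rows with square roots, $M$ is $O(\sqrt t)$ within distance $t$ of a zero of the denominator, and is $O(t^{-1/2})$-Lipschitz in $(\tau,\pi)$ elsewhere.

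\subsection{Existing Methods}

Probability estimation followed by thresholding or sorting gives regret bounds of square-root type \citep{agarwal,kotlowski}, as do smooth pairwise losses for AUC \citep{gao}. These bounds compare with the Bayes predictor, so they do not say which of two imperfect models is better. The same holds for the quasi-concave calibrated utilities of \citet{bao}. Cost-sensitive reductions do address restricted classes, for linear-fractional or concave metrics, but they must search for costs that depend on the problem \citep{parambath,narasimhan,mao,mohri}. The Lov\'asz hinge is convex and extends its target, but it is inconsistent unless the target is modular \citep{finocchiaro}.

A different line of work studies the expected metric of a label vector whose entries may depend on each other arbitrarily. Linear regret bounds are available there when the surrogate has enough outputs \citep{nowak,cao}. However, calibration on $n$ labels needs $\Theta(n^2)$ outputs for F$_1$ and $\Theta(2^n)$ for the Jaccard index \citep{zhangf,zhangj}. For average precision, it is impossible for a convex loss whose scores are decoded by sorting \citep{calauzenes}. These obstructions do not apply here, since our examples are independent and our target is the metric of the population.

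\subsection{Adversarial Prediction}

Adversarial prediction \citep{asif,wang} plays a predictor against an adversary who chooses labels subject to moment constraints. With one score per example, the dual objective of AP-Perf is, up to a constant and a scaling of the scores,
\begin{equation}
L_{\rm AP}(s,y)=\max_{Q}\min_{P}\ \E_{\hat Y\sim P,\,\check Y\sim Q}\Big[1-\text{metric}(\hat Y,\check Y)+\tfrac1n\ip{s}{\check Y-y}\Big].
\label{eq:apperf}
\end{equation}
Here $P$ and $Q$ are distributions on $\{0,1\}^n$. \citet{fathony} reduce this game to $O(n^2)$ marginal variables and solve it approximately in time $O(n^3)$. Their consistency theorem concerns richer potentials, which may also depend on the number of positives.

\section{APPROACH}

\subsection{The Count-Matched Formulation}

The adversary in \eqref{eq:apperf} can alternate between batches full of positives and batches with none. Independent data do not behave this way. We therefore require $\sum_i\check Y_i=\sum_iy_i$ with probability one. The possible marginals of the adversary then form the set
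\[
\U(y)=\Big\{\mu\in[0,1]^n:\ \textstyle\sum_i\mu_i=\sum_iy_i\Big\}.
\]
Let $C_\mu\in\C$ be the piecewise linear curve for which $nC_\mu(k/n)$ is the sum of the $k$ largest entries of $\mu$. For the first five metrics in Table~\ref{tab:metrics}, the expected metric now depends on $Q$ only through $\mu$, and the best response of the predictor earns $V(C_\mu)$.

This suggests a definition for any metric. For a discount rate $K\ge0$, let
\begin{equation}
L_K(s,y)=\max\Big\{1-v+\frac{e^{-Kv}}{n}\ip{s}{\mu-y}\ :\ \mu\in\U(y),\ V(C_\mu)\le v\le1\Big\}.
\label{eq:loss}
\end{equation}
The loss is convex in $s$, being a maximum of affine functions. It is nonnegative, since $\mu=y$ is allowed. The case $K=0$ is the count-matched game, and we need $K>0$ only for metrics that are not convex.

Several ingredients are known. Up to a term in $y$, the loss $L_0$ is a Fenchel--Young loss generated by a Bayes value \citep{duchi,blondel,nowak}. Cardinality constraints on the competing labeling appear in surrogates for precision at $k$ \citep{joachims,kar}. The factor $e^{-Kv}$ resembles slack rescaling \citep{tsochantaridis}. Our contribution is the exactness of \eqref{eq:loss}.

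\subsection{Exactness for Convex Metrics}

A \emph{link} is a nondecreasing function $g:\R\to\R$, applied to each score separately.\footnote{All theorems are proved in Appendix~\ref{app:proofs}.}

\begin{theorem}
\label{thm:sample}
Let $V$ be a convex metric. For all $s\in\R^n$ and $y\in\{0,1\}^n$,
\[
\inf_gL_0(g(s),y)=1-V(C_{s,y}).
\]
\end{theorem}

Thus $L_0$ is a convex upper bound on one minus the metric, and a monotone change of the scores removes all of its slack. When $V(C_\mu)$ is a sum over the coordinates of $\mu$, this is a form of the classical duality for isotonic regression \citep{barlow}.

In minibatch training, one link has to serve all batches, and the target is the population metric. For a loss $L$ and independent examples, define
\[
R_n(f)=\E\,L\big((f(X_i))_{i\le n},(Y_i)_{i\le n}\big),\qquad r_n(f)=\inf_gR_n(g\circ f).
\]
Here and below, links are restricted so that $g(f(X))$ is integrable. We call $r_n(f)$ the \emph{linked risk}.

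\begin{theorem}
\label{thm:batch}
Let $V$ be a convex metric with modulus $\omega$ at $\pi$, and use the loss $L_0$. For every batch size $n$, every distribution with prevalence $\pi$ and every scorer $f$,
\[
-2\omega(n^{-1/2})\ \le\ r_n(f)-\big(1-V(f)\big)\ \le\ 4\omega(n^{-1/2}).
\]
\end{theorem}

The error is $O(n^{-1/2})$ for F$_\beta$ and AUC, and $O(n^{-1/2}\log n)$ for average precision. It does not depend on the size of the scores. This matters because a learner could otherwise exploit sampling noise by inflating them. The proof prevents this with an adversary who resamples the labels conditionally on their sum.

\subsection{Generic Metrics and Metric Constraints}

With a positive discount rate, quasi-convexity is enough.

\begin{theorem}
\label{thm:generic}
Let $V$ be a metric that is quasi-convex on $\C_\pi$, with modulus $\omega$ at $\pi$. Let $\varepsilon,\delta\in(0,1]$ satisfy $\omega(\delta)\le\varepsilon$, and use the loss $L_K$ with
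\[
K=\frac1\varepsilon\log\frac2{\varepsilon\delta},\qquad n\ge\frac{144K}{\delta^2}.
\]
For every distribution with prevalence $\pi$ and every scorer $f$,
\[
-2\varepsilon\ \le\ r_n(f)-\big(1-V(f)\big)\ \le\ 4\varepsilon .
\]
In particular, this holds for every continuous metric of the confusion matrix that is nondecreasing in the true positives at fixed $\kappa$ and $\pi$.
\end{theorem}

No algebraic form or smoothness is required. For instance, the theorem covers the geometric mean, the harmonic mean and the minimum of sensitivity and specificity. With a linear modulus, batches of size $O(\varepsilon^{-3}\log(1/\varepsilon))$ suffice. The price of this generality is that the links in the proof take values as large as $\varepsilon e^K$.

The constrained task studied by \citet{fathony} is also covered. Fix $\rho\in(0,1)$ and define $\kappa_\rho$ by $C(\kappa_\rho)=\rho\pi$. Since $C(\kappa)/\kappa$ is nonincreasing, the best precision subject to recall at least $\rho$ is $V(C)=\rho\pi/\kappa_\rho$. The crossing point of a mixture lies between the crossing points of its two components, so $V$ is quasi-convex. Its modulus is linear, because $\kappa_\rho\ge\rho\pi$ and $C$ has slope at least $(1-\rho)\pi/2$ wherever $C\le(1+\rho)\pi/2$.

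\subsection{Optimization and Runtime}

If $(v,\mu)$ attains the maximum in \eqref{eq:loss}, then $e^{-Kv}(\mu-y)/n$ is a subgradient that can be propagated into a network. For the standard metrics, a maximizer is easy to find.

\begin{theorem}
\label{thm:compute}
Order a batch so that $s_1\ge\dots\ge s_n$. Put $\tau_k=\frac1n\sum_{i\le k}y_i$, and suppose that $\pi=\tau_n\in(0,1)$.
\begin{enumerate}
\item[(a)] For each of the first six metrics in Table~\ref{tab:metrics}, let $\tau=t_v(\kappa)$ solve $M(\tau,\kappa,\pi)=v$, and let $v_0$ be the metric of a constant score. Then
\begin{equation}
L_0(s,y)=\max_{v_0\le v\le1}\Big\{1-v+\sum_{k=1}^{n-1}(s_k-s_{k+1})\Big(\min\big\{\tfrac kn,\pi,t_v(\tfrac kn)\big\}-\tau_k\Big)\Big\}.
\label{eq:closed}
\end{equation}
\item[(b)] For AUC and precision at the top, write $V(C_\mu)=c+\frac1n\sum_ia_i\mu_i$ for nonincreasing $\mu\in\U(y)$. Let $H$ be the least concave majorant of $k\mapsto\sum_{i\le k}(s_i-a_i)$, $0\le k\le n$. Then
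\[
L_0(s,y)=1-c+\big(H(n\pi)-\ip sy\big)/n .
\]
\item[(c)] For average precision, $L_0(s,y)$ is given by a convex quadratic program with $n$ variables and $O(n)$ constraints.
\end{enumerate}
In (a) and (b), the loss and a subgradient are computed exactly with $O(n\log n)$ comparisons, arithmetic operations and square roots.
\end{theorem}

For F$_1$, for example, $t_v(\kappa)=v(\kappa+\pi)/2$ and $v_0=2\pi/(1+\pi)$. For a general quasi-convex metric, the maximization over $\mu$ at each fixed level $v$ is a convex program. We claim no running time in that generality.

\subsection{Integration into Differentiable Learning and Consistency}

The link can be treated as a final monotone layer, trained together with the model. The following guarantee is immediate from the two-sided bounds above.

\begin{corollary}
\label{cor:class}
Let $e=\omega(n^{-1/2})$ in the setting of Theorem~\ref{thm:batch}, and $e=\varepsilon$ in the setting of Theorem~\ref{thm:generic}. For every class $\mathcal F$ of scorers, every $f\in\mathcal F$ and every link $g$,
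\[
\sup_{f'\in\mathcal F}V(f')-V(f)\ \le\ R_n(g\circ f)-\inf_{f'\in\mathcal F,\ g'}R_n(g'\circ f')+6e .
\]
\end{corollary}

Nothing is assumed about $\mathcal F$ or about its relation to the distribution. Taking all scorers for $\mathcal F$ and the identity for $g$ gives a Bayes regret bound with no link in it: for every integrable $f$,
\[
\sup_{f'}V(f')-V(f)\le R_n(f)-\inf_{f'}R_n(f')+6e .
\]
The losses are therefore Fisher consistent in the large-batch limit, and excess risk transfers linearly with constant one. As with cross-entropy and AP-Perf, convexity refers to the scores. The joint problem over the model and the link need not be convex.

\subsection{Necessity of Quasi-Convexity}

Let $D(\kappa)=\pi\kappa$ be the curve of a constant score. The first-order behavior of a metric at chance level is
\[
N(C)=\lim_{\delta\downarrow0}\frac{V(D+\delta(C-D))-V(D)}{\delta},\qquad C\in\C_\pi .
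\]

\begin{theorem}
\label{thm:converse}
Suppose that $N$ exists, is finite, and is not quasi-convex on $\C_\pi$. Then there are a distribution with prevalence $\pi$ and scorers with $V(f_0)>\max\{V(f_1),V(f_2)\}$ such that
\[
\min\{r_n(f_1),r_n(f_2)\}\le r_n(f_0)
\]
for every $n$ and every loss $L:\R^n\times\{0,1\}^n\to\R$ that is convex in the scores.
\end{theorem}

Call $V$ \emph{homogeneous} if $V(D+\delta(C-D))$ is affine in $\delta\in[0,1]$ for each $C\in\C_\pi$, so that $N=V-V(D)$. AUC, MCC, informedness and precision at the top are homogeneous. For homogeneous metrics, Theorems~\ref{thm:generic} and~\ref{thm:converse} give a complete answer. Convex losses can identify the best model of every class to arbitrary accuracy \emph{if and only if} the metric is quasi-convex.

The smaller of two lifts, $V(C)=\min\{(C-D)(\frac14),(C-D)(\frac34)\}$, fails the condition. Take two curves for which $C-D$ is a tent of small height $3h$, with its peak at $\frac14$ or at $\frac34$. Each has value $h$, while their average has value $2h$.

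\section{COMPARISONS}

We compare with AP-Perf and with per-example training on explicit distributions. Both competitors are given the best link and the best threshold.

\begin{theorem}
\label{thm:compare}
Let $V$ be the F$_1$ score at the best threshold.
\begin{enumerate}
\item[(a)] There are a distribution and two scorers with $V(f_1)=2/3$ and $V(f_2)=4/7$ such that, under the loss \eqref{eq:apperf}, $r_n(f_2)<r_n(f_1)$ for all large $n$.
\item[(b)] Let $\ell:\R\times\{0,1\}\to[0,\infty)$ be a per-example loss with $\ell(\cdot,1)-\ell(\cdot,0)$ nonincreasing. There are a distribution with prevalence $1/5$ and two scorers with $V(f_1)\ge V(f_2)+1/60$ and $r_1(f_2)\le r_1(f_1)$.
\end{enumerate}
\end{theorem}

Part (a) shows that larger batches do not repair AP-Perf. Part (b) covers cross-entropy and the hinge loss, with any class weights chosen from the prevalence. By Theorem~\ref{thm:batch}, the loss \eqref{eq:closed} strictly prefers $f_1$ in both cases once the batch is large enough.

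\section{CONCLUSION}

Matching the number of positives turns adversarial prediction into an exact convex relaxation of the standard classification and ranking metrics. With a discount, it approximates every continuous monotone metric of the binary confusion matrix to any accuracy, uniformly over models. Three questions remain. We do not know the optimal dependence of the error on the batch size. For ranking metrics that are not homogeneous, our necessary and sufficient conditions do not coincide. Finally, our results are theoretical, and the behavior of these losses in network training has yet to be tested.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal(2014)]{agarwal} S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{JMLR}, 15, 2014.
\bibitem[Asif et~al.(2015)]{asif} K. Asif, W. Xing, S. Behpour, and B. D. Ziebart. Adversarial cost-sensitive classification. \emph{UAI}, 2015.
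\bibitem[Bao and Sugiyama(2020)]{bao} H. Bao and M. Sugiyama. Calibrated surrogate maximization of linear-fractional utility in binary classification. \emph{AISTATS}, 2020.
\bibitem[Barlow and Brunk(1972)]{barlow} R. E. Barlow and H. D. Brunk. The isotonic regression problem and its dual. \emph{JASA}, 67, 1972.
\bibitem[Blondel et~al.(2020)]{blondel} M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel--Young losses. \emph{JMLR}, 21, 2020.
\bibitem[Calauz\`enes et~al.(2012)]{calauzenes} C. Calauz\`enes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. \emph{NeurIPS}, 2012.
\bibitem[Cao et~al.(2025)]{cao} Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. \emph{NeurIPS}, 2025.
\bibitem[Davis and Goadrich(2006)]{davis} J. Davis and M. Goadrich. The relationship between precision-recall and ROC curves. \emph{ICML}, 2006.
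\bibitem[Duchi et~al.(2018)]{duchi} J. Duchi, K. Khosravi, and F. Ruan. Multiclass classification, information, divergence and surrogate risk. \emph{Annals of Statistics}, 46, 2018.
\bibitem[Efron(1965)]{efron} B. Efron. Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics}, 36, 1965.
\bibitem[Fathony and Kolter(2020)]{fathony} R. Fathony and J. Z. Kolter. AP-Perf: Incorporating generic performance metrics in differentiable learning. \emph{AISTATS}, 2020. arXiv:1912.00965.
\bibitem[Fawcett and Niculescu-Mizil(2007)]{fawcett} T. Fawcett and A. Niculescu-Mizil. PAV and the ROC convex hull. \emph{Machine Learning}, 68, 2007.
\bibitem[Finocchiaro et~al.(2022)]{finocchiaro} J. Finocchiaro, R. Frongillo, and E. Nueve. The structured abstain problem and the Lov\'asz hinge. \emph{COLT}, 2022.
\bibitem[Gao and Zhou(2015)]{gao} W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. \emph{IJCAI}, 2015.
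\bibitem[Joachims(2005)]{joachims} T. Joachims. A support vector method for multivariate performance measures. \emph{ICML}, 2005.
\bibitem[Kar et~al.(2015)]{kar} P. Kar, H. Narasimhan, and P. Jain. Surrogate functions for maximizing precision at the top. \emph{ICML}, 2015.
\bibitem[Kot{\l}owski and Dembczy\'nski(2017)]{kotlowski} W. Kot{\l}owski and K. Dembczy\'nski. Surrogate regret bounds for generalized classification performance metrics. \emph{Machine Learning}, 106, 2017.
\bibitem[Mao et~al.(2025)]{mao} A. Mao, M. Mohri, and Y. Zhong. Principled algorithms for optimizing generalized metrics in binary classification. \emph{ICML}, 2025.
\bibitem[Mohri and Zhong(2026)]{mohri} M. Mohri and Y. Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.
\bibitem[Narasimhan et~al.(2015)]{narasimhan} H. Narasimhan, P. Kar, and P. Jain. Optimizing non-decomposable performance measures: A tale of two classes. \emph{ICML}, 2015.
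\bibitem[Nowak-Vila et~al.(2020)]{nowak} A. Nowak-Vila, F. Bach, and A. Rudi. Consistent structured prediction with max-min margin Markov networks. \emph{ICML}, 2020.
\bibitem[Parambath et~al.(2014)]{parambath} S. P. Parambath, N. Usunier, and Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. \emph{NeurIPS}, 2014.
\bibitem[Tsochantaridis et~al.(2005)]{tsochantaridis} I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. \emph{JMLR}, 6, 2005.
\bibitem[Wang et~al.(2015)]{wang} H. Wang, W. Xing, K. Asif, and B. D. Ziebart. Adversarial prediction games for multivariate losses. \emph{NeurIPS}, 2015.
\bibitem[Yue et~al.(2007)]{yue} Y. Yue, T. Finley, F. Radlinski, and T. Joachims. A support vector method for optimizing average precision. \emph{SIGIR}, 2007.
\bibitem[Zhang(2026a)]{zhangf} M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F$_1$ loss. arXiv:2608.08399, 2026.
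\bibitem[Zhang(2026b)]{zhangj} M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Preliminary Lemmas}

Fix the law of $(S,Y)$, with prevalence $\pi\in(0,1)$, gain curve $G$ and least concave majorant $C$. A batch has scores $\mathbf S$, labels $\mathbf Y$ and empirical prevalence $\hat\pi$.

For $A\in\C_\pi$, the curve $\min(A,C)$ belongs to $\C_\pi$ and has distance $\max_\kappa(C-A)$ from $C$. Monotonicity therefore gives
\begin{equation}
V(A)\ge V(\min(A,C))\ge V(C)-\omega\big(\max_\kappa(C-A)\big).
\label{eq:onesided}
\end{equation}

The first lemma turns a linear functional of curves into a link. It supplies the upper bounds in Theorems~\ref{thm:sample}--\ref{thm:generic}.

\begin{lemma}
\label{lem:link}
Let $w$ be a nonnegative measure on $[0,1]$ with finite mass $|w|$. There are a link $g$ with values in $[0,|w|]$ and a function $\Delta\ge|\hat\pi-\pi|$ of the batch with the following properties.
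\begin{enumerate}
\item[(i)] For every batch and every $\mu\in\U(\mathbf Y)$, there is $A\in\C_\pi$ with $\|A-C_\mu\|\le|\hat\pi-\pi|$ and
\[
\tfrac1n\ip{g(\mathbf S)}{\mu-\mathbf Y}\le\int(A-C)\,dw+|w|\Delta .
\]
\item[(ii)] For an i.i.d.\ batch, $\E\Delta\le3/(2\sqrt n)$ and $\Prob(\Delta>\E\Delta+x)\le e^{-2nx^2/9}$ for $x>0$.
\item[(iii)] If the empirical distribution of the batch is the law of $(S,Y)$, then $\Delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w=0$, take $g=0$, $\Delta=|\hat\pi-\pi|$ and $A$ as below. Otherwise, we may assume by scaling that $|w|=1$.

Let $E\subseteq[0,1]$ be the complement of the maximal open intervals on which $C$ is affine. The endpoints of these intervals lie in $E$. Move the mass at each point of such an interval to the two endpoints, preserving its barycenter. This gives a probability measure $w'$ on $E$. For concave $A$, the function $A-C$ is concave on each of the intervals, so
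\begin{equation}
\int(A-C)\,dw'\le\int(A-C)\,dw .
\label{eq:sweep}
\end{equation}

Let $\kappa\in E$. A least concave majorant is locally affine wherever it exceeds $G$, and it equals $G$ at $0$ and $1$. Hence $C(\kappa)=G(\kappa)$. Moreover, $\kappa$ is not interior to a tie interval. On such an interval $C-G$ is concave and nonnegative, so an interior zero would force $C=G$ to be affine there. It follows that the nondecreasing function
\[
h_\kappa(t)=\mathbf 1\{\Prob(S\ge t)\le\kappa\}
\]
satisfies $h_\kappa(S)=\mathbf 1\{U\le\kappa\}$ almost surely. Thus $\E h_\kappa(S)=\kappa$ and $\E[h_\kappa(S)Y]=C(\kappa)$.

Put $p_\kappa=\frac1n\sum_ih_\kappa(S_i)$ and $q_\kappa=\frac1n\sum_ih_\kappa(S_i)Y_i$, and define
\[
g=\int h_\kappa\,dw'(\kappa),\qquad
\Delta=|\hat\pi-\pi|+\int\big(|p_\kappa-\kappa|+|q_\kappa-C(\kappa)|\big)\,dw'(\kappa).
\]
Property (iii) is now clear. Each of the three deviations is that of a mean of $n$ Bernoulli variables, and so has expectation at most $1/(2\sqrt n)$. Changing one example changes $\Delta$ by at most $3/n$, and McDiarmid's inequality gives (ii).

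For (i), take $A=(\pi/\hat\pi)C_\mu$ if $\hat\pi\ge\pi$. Otherwise take the convex combination of $C_\mu$ and the identity function that has value $\pi$ at $1$. In both cases $A\in\C_\pi$ and $\|A-C_\mu\|=|\hat\pi-\pi|$. Since $h_\kappa$ selects $np_\kappa$ examples and $C_\mu$ is $1$-Lipschitz,
\[
\frac1n\sum_ih_\kappa(S_i)(\mu_i-Y_i)\le C_\mu(p_\kappa)-q_\kappa
\le A(\kappa)-C(\kappa)+|\hat\pi-\pi|+|p_\kappa-\kappa|+|q_\kappa-C(\kappa)| .
\]
Integrate against $w'$ and apply \eqref{eq:sweep}.
\end{proof}

The second lemma supplies the lower bounds for minibatches. It needs no convexity.

\begin{lemma}
\label{lem:lower}
For every metric, every $K\ge0$, every link $g$ and an i.i.d.\ batch,
\[
\E L_K(g(\mathbf S),\mathbf Y)\ge1-V(C)-2\omega(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
\emph{Pooling.} Write $g(S)=\varphi(U)$ with $\varphi$ nonincreasing and integrable. The set $\{G<C\}$ is a countable union of disjoint open intervals. On each of them $C$ is affine, and $G=C$ at the endpoints. Let $W$ be the midpoint of the interval containing $U$ if there is one, and let $W=U$ otherwise.

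We have $\E[Y\mid U]=G'(U)$, and $G'=C'$ almost everywhere on $\{G=C\}$. Hence
\[
Z:=\E[Y\mid W]=C'(U).
\]
On a pooled interval $(u_0,u_1)$, the integral $\int_{u_0}^u(G'-C')$ is nonpositive and vanishes at $u=u_1$. A bounded nonincreasing function is, almost everywhere, a constant plus a nonnegative mixture of indicators of initial segments. By truncation, it follows that $\int_{u_0}^{u_1}\varphi\,(G'-C')\le0$. Outside the pooled intervals, $W$ determines $\varphi(U)$. Therefore $\operatorname{Cov}(g(S),Y\mid W)\le0$. Since $Y$ is binary, we can write
\[
\E[g(S)\mid W,Y]=a(W)-b(W)Y\qquad\text{with }b\ge0 .
\]

\emph{The adversary.} Construct $W_i$ and $Z_i$ independently for each example. Put $l=\sum_iY_i$ and
\[
\mu_i=\E[Y_i\mid\mathbf W,l].
\]
Then $\mu\in\U(\mathbf Y)$. Conditioning first on $(\mathbf W,\mathbf Y)$ gives
\[
\E[g(S_i)(\mu_i-Y_i)\mid\mathbf W,l]=b(W_i)\,\mu_i(1-\mu_i)\ge0 .
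\]
Use this $\mu$ and $v=V(C_\mu)$ in \eqref{eq:loss}. The factor $e^{-Kv}$ is a bounded positive function of $(\mathbf W,l)$, so
\begin{equation}
\E L_K(g(\mathbf S),\mathbf Y)\ge1-\E V(C_\mu)\ge1-V(C)-\omega\big(\E\|C_\mu-C\|\big).
\label{eq:lower}
\end{equation}
The last step uses the concavity of $\omega$.

\emph{The distance between the curves.} Given $\mathbf W$, the labels are independent Bernoulli variables with means $Z_i$. For such variables, $\mu_i(j)=\E[Y_i\mid\mathbf W,l=j]$ is nondecreasing in $j$ on the support of $l$ \citep{efron}. Indeed, if $0<Z_i<1$, its odds are $\frac{Z_i}{1-Z_i}\frac{p(j-1)}{p(j)}$, where $p$ is the log-concave mass function of the sum of the other labels. Consequently
\[
\sum_i|\mu_i(j)-\mu_i(j')|=|j-j'| .
\]
Let $l'$ be a conditionally independent copy of $l$ given $\mathbf W$. Since $Z_i=\E[\mu_i(l')\mid\mathbf W]$,
\[
\E\|C_\mu-C_{\mathbf Z}\|\le\frac1n\,\E\sum_i|\mu_i-Z_i|\le\frac{\E|l-l'|}n\le\frac1{\sqrt{2n}} .
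\]
Let $F$ be the distribution function of $Z$, and $F_n$ its empirical version. The derivatives of $C$ and $C_{\mathbf Z}$ are their decreasing quantile functions. The $L^1$ distance between two quantile functions equals that between the distribution functions, so
\[
\E\|C_{\mathbf Z}-C\|\le\int_0^1\E|F_n-F|\le\frac1{2\sqrt n}.
\]
Thus $\E\|C_\mu-C\|\le2/\sqrt n$. Substitute this in \eqref{eq:lower} and use $\omega(2t)\le2\omega(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}

\begin{proof}
We first derive an upper bound for an arbitrary law of $(S,Y)$. Fix $t>0$ and put $\lambda=\omega(t)/t$. For a continuous function $B$ on $[0,1]$, define
\[
V_\lambda(B)=\inf_{A\in\C_\pi}\Big\{V(A)+\lambda\max_\kappa(B-A)_+\Big\}.
\]
This functional is convex, nondecreasing and $\lambda$-Lipschitz. It therefore has a subgradient at $C$, represented by a nonnegative measure $w$ with $|w|\le\lambda$. On $\C_\pi$ we have $V_\lambda\le V$. Also, $\omega(x)-\lambda x\le\omega(t)$ for all $x\ge0$, so \eqref{eq:onesided} gives $V_\lambda(C)\ge V(C)-\omega(t)$. Hence
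\[
V(A)\ge V(C)-\omega(t)+\int(A-C)\,dw\qquad\text{for all }A\in\C_\pi .
\]
Apply Lemma~\ref{lem:link} to $w$. If $(v,\mu)$ is feasible in \eqref{eq:loss} and $A$ is the curve from part (i), then $v\ge V(A)-\omega(|\hat\pi-\pi|)$. The two integrals cancel, and we obtain
\begin{equation}
L_0(g(\mathbf S),\mathbf Y)\le1-V(C)+\omega(t)+\omega(|\hat\pi-\pi|)+\lambda\Delta .
\label{eq:upper}
\end{equation}

Now fix a sample $(s,y)$. If $y$ is constant, then $\U(y)=\{y\}$ and the theorem is immediate. Otherwise let $(S,Y)$ have the empirical distribution, so that $C=C_{s,y}$. Then $\Delta=0$ in \eqref{eq:upper}, and letting $t\to0$ gives $\inf_gL_0(g(s),y)\le1-V(C)$.

For the reverse inequality, sort the scores in nonincreasing order. Put $\mu_k=n\big(C(\frac kn)-C(\frac{k-1}n)\big)$. The breakpoints of $C$ are multiples of $1/n$, so $\mu\in\U(y)$ and $C_\mu=C$. Whenever $s_k>s_{k+1}$, we have $G(k/n)=\frac1n\sum_{i\le k}y_i$. Summation by parts therefore gives, for every link,
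\[
\tfrac1n\ip{g(s)}{\mu-y}=\sum_{k<n}\big(g(s_k)-g(s_{k+1})\big)\big(C(\tfrac kn)-G(\tfrac kn)\big)\ge0 .
\]
Taking $v=V(C)$ in \eqref{eq:loss} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:batch}}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, take expectations in \eqref{eq:upper} with $t=n^{-1/2}$. Jensen's inequality gives $\E\,\omega(|\hat\pi-\pi|)\le\omega(t)$, and Lemma~\ref{lem:link}(ii) gives $\lambda\E\Delta\le\frac32\omega(t)$. The total error is at most $4\omega(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

\begin{proof}
Since $n^{-1/2}\le\delta$, the lower bound follows from Lemma~\ref{lem:lower}.

\emph{Choice of the link.} Put $v^*=V(C)$ and
\[
\mathcal A=\{A\in\C_\pi:V(A)<v^*-\varepsilon\}.
\]
This set is convex. By \eqref{eq:onesided}, each of its members has $\max_\kappa(C-A)>\delta$. So $\mathcal A$ is disjoint from the open convex set of continuous functions that exceed $C-\delta$ everywhere. Separate the two sets by a nonzero continuous linear functional. The second set is closed under adding nonnegative functions, so the functional is a nonnegative measure. After normalization we obtain a probability measure $w$ with
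\begin{equation}
\int(A-C)\,dw\le-\delta\qquad\text{for all }A\in\mathcal A .
\label{eq:separate}
\end{equation}
If $\mathcal A$ is empty, any probability measure will do. Apply Lemma~\ref{lem:link} to the measure $aw$, where $a=\varepsilon e^{K(v^*-2\varepsilon)}$.

\emph{Typical batches.} Suppose that $\Delta\le\delta/2$. Let $(v,\mu)$ be feasible in \eqref{eq:loss}, and put $x=\frac1n\ip{g(\mathbf S)}{\mu-\mathbf Y}$. We claim that
\begin{equation}
1-v+e^{-Kv}x\le1-v^*+3\varepsilon .
\label{eq:typical}
\end{equation}
If $v\ge v^*-2\varepsilon$, then $x\le a$ gives $e^{-Kv}x\le\varepsilon$, and the claim follows.

If $v<v^*-2\varepsilon$, the curve $A$ from Lemma~\ref{lem:link}(i) satisfies $V(A)\le v+\omega(\delta)<v^*-\varepsilon$. So $A\in\mathcal A$, and \eqref{eq:separate} gives $x\le-a\delta/2<0$. This proves the claim when $v\ge v^*-3\varepsilon$. When $v<v^*-3\varepsilon$, we have
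\[
e^{-Kv}x\le-\tfrac12\varepsilon\delta e^{K\varepsilon}=-1,
\]
so the left side of \eqref{eq:typical} is nonpositive. The claim holds in all cases.

\emph{Other batches.} The loss never exceeds $1+a\le2e^K$. Since $K\ge\log2$, we have $n\ge36/\delta^2$ and hence $\E\Delta\le\delta/4$. Lemma~\ref{lem:link}(ii) gives
\[
\Prob(\Delta>\delta/2)\le e^{-n\delta^2/72}\le e^{-2K}.
\]
These batches contribute at most $2e^{-K}\le\varepsilon\delta\le\varepsilon$ to the risk. Together with \eqref{eq:typical}, this gives $R_n(g\circ f)\le1-v^*+4\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compute}}

\begin{proof}
The curve $C_\mu$ does not depend on the order of the entries of $\mu$. By the rearrangement inequality, we may restrict \eqref{eq:loss} to nonincreasing $\mu$. For such $\mu$, the curve $C_\mu$ is linear in $\mu$, and
\begin{equation}
\tfrac1n\ip s{\mu-y}=\sum_{k<n}(s_k-s_{k+1})\big(C_\mu(\tfrac kn)-\tau_k\big).
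\label{eq:abel}
\end{equation}

(a) In the first five rows of the table, $t_v=\alpha+v\gamma$ with $\alpha$ linear and $\gamma$ concave and nonnegative. For the Jaccard index, $t_v(\kappa)=\frac v{1+v}(\kappa+\pi)$. In each case $t_v$ is concave, and $V(C_\mu)\le v$ is equivalent to $C_\mu\le t_v$.

The diagonal $D$ is the smallest curve in $\C_\pi$, so a level $v$ is feasible exactly when $v_0\le v\le1$. For such $v$, the function $B_v(\kappa)=\min\{\kappa,\pi,t_v(\kappa)\}$ is concave and lies between $D$ and $\min(\kappa,\pi)$. Hence $B_v\in\C_\pi$. It dominates every feasible $C_\mu$. Its linear interpolation at the points $k/n$ lies below it, and so is itself a feasible curve $C_\mu$. This curve maximizes every term of \eqref{eq:abel}, which proves \eqref{eq:closed}.

Each summand in \eqref{eq:closed} has at most one breakpoint in $v$. Between breakpoints, the objective is affine in the first five cases, and has the form $c_1-v+c_2v/(1+v)$ for the Jaccard index. Sort the breakpoints, update the coefficients at each one, and maximize on each piece in constant time.

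(b) The nonincreasing vectors in $[0,1]^n$ are the mixtures of the indicators of $\{1,\dots,k\}$, $0\le k\le n$. The count constraint says that the mean of $k$ under the mixture is $n\pi$. The maximum of $\sum_i(s_i-a_i)\mu_i$ is therefore $H(n\pi)$. An upper convex hull of $n+1$ ordered points, and with it an optimal mixture, can be found in linear time.

(c) By Table~\ref{tab:metrics}, $V(C_\mu)$ is a convex quadratic function of the nonincreasing vector $\mu$. We minimize $V(C_\mu)-\frac1n\ip s\mu$ subject to $1\ge\mu_1\ge\dots\ge\mu_n\ge0$ and $\sum_i\mu_i=n\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
\emph{The three scorers.} Choose curves with $C_0=\theta C_1+(1-\theta)C_2$, $0<\theta<1$, and $N(C_0)>\max\{N(C_1),N(C_2)\}$. Fix $t\in(0,1)$ such that $tN(C_0)$ still exceeds this maximum. Put
\[
B_0=D+t\delta(C_0-D),\qquad B_j=D+\delta(C_j-D)\quad(j=1,2).
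\]
For small $\delta>0$ we have $V(B_0)>\max\{V(B_1),V(B_2)\}$.

Draw $Y$ with prevalence $\pi$. Given $Y$, draw $U_0,U_1,U_2$ independently. The density of $U_i$ is $B_i'/\pi$ if $Y=1$, and $(1-B_i')/(1-\pi)$ if $Y=0$. Each $U_i$ is marginally uniform, and the scorer $f_i=-U_i$ has curve $B_i$.

All of these densities tend uniformly to $1$ as $\delta\to0$. Choose $\xi>0$ with $t(1+3\xi)\le1$. Then fix $\delta$ so small that, in addition, the ratio of any two of the densities lies in $[1-\xi,1+\xi]$. None of these choices depends on the loss or on $n$.

\emph{Matching the class means.} Any link for $f_0$ produces a score $\varphi(U_0)$ with $\varphi$ bounded and nonincreasing. Let $c_i=\int_0^1\varphi\,(C_i'-\pi)$. This is the covariance of two nonincreasing functions, so $c_i\ge0$. Since $c_0=\theta c_1+(1-\theta)c_2$, some $j\in\{1,2\}$ has $c_j\ge c_0$. Put $\rho=tc_0/c_j\in[0,t]$, with $\rho=0$ if $c_j=0$, and define
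\[
\tilde\varphi=\bar\varphi+\rho(\varphi-\bar\varphi),\qquad\bar\varphi=\int_0^1\varphi .
\]
The score $\tilde\varphi(U_j)$ comes from a link for $f_j$. It has the same mean $\bar\varphi$ as $\varphi(U_0)$, and the same covariance $t\delta c_0$ with $Y$. The two scores therefore have the same mean within each class.

\emph{Comparison in convex order.} Fix a class, and let $P$ and $Q$ be the conditional laws of $U_0$ and $U_j$. Put $T=\varphi-\E_P\varphi$ and $d=\E_QT$. After their common mean is subtracted, the two scores are $T$ under $P$ and $\rho(T-d)$ under $Q$. We claim that every convex $\psi:\R\to\R$ satisfies
\begin{equation}
\E_Q\psi(\rho(T-d))\le\E_P\psi(T).
\label{eq:order}
\end{equation}
Both variables are centered. By subtracting a supporting line at $0$, we may assume that $\psi\ge0$ and $\psi(0)=0$. Let $m=\E_PT_+=\E_PT_-$. Jensen's inequality gives $\psi(\pm m)\le\E_P\psi(T)$. The density bound gives $|d|\le2\xi m$, and our choice of $\xi$ gives $2\xi\rho\le1-\rho$. Hence
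\begin{align*}
\E_Q\psi(\rho(T-d))
&\le\rho\,\E_Q\psi(T)+(1-\rho)\,\psi\Big(\frac{-\rho d}{1-\rho}\Big)\\
&\le\rho(1+\xi)\,\E_P\psi(T)+2\xi\rho\max\{\psi(m),\psi(-m)\}\\
&\le\rho(1+3\xi)\,\E_P\psi(T).
\end{align*}
This proves \eqref{eq:order}.

\emph{Comparison of the risks.} Given the labels of a batch, its scores are independent. Replace $\varphi(U_0)$ by $\tilde\varphi(U_j)$ one example at a time. The loss is convex in each score, so by \eqref{eq:order} no replacement increases its expectation. Every link for $f_0$ thus has risk at least $\min\{r_n(f_1),r_n(f_2)\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compare}}

\begin{proof}
(a) Let $\pi=1/4$. Let $f_1$ indicate a set of mass $1/2$ that contains all positives. Let $f_2$ indicate a set of mass $1/10$ that contains only positives. Predicting everything positive gives F$_1=2/5$, so $V(f_1)=2/3$ and $V(f_2)=4/7$. As in \citet{fathony}, F$_1$ is $1$ when both vectors are zero and $0$ when exactly one is zero.

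For $f_1$, let the adversary play the zero vector or $(f_1(X_i))_i$, each with probability $1/2$. Its marginals equal $\E[Y_i\mid f_1(X_i)]$, so the potential term in \eqref{eq:apperf} has mean zero for every link. The two vectors differ with probability $1-2^{-n}$, and then no prediction has expected F$_1$ above $1/2$. Thus $r_n(f_1)\ge(1-2^{-n})/2$.

For $f_2$, use a link with $g(1)=40$ and $g(0)=-b$, where $b=80/49$. Let the predictor play $(f_2(X_i))_i$. Write $k$ for the fraction of the batch that it selects, and $\hat z$ for the fraction that is positive and not selected. Let $u\le k$ and $z$ be the fractions of the batch that the adversary labels positive inside and outside the selected set. For $k>0$, the loss is at most
\[
\max_{0\le u\le k,\ 0\le z\le1}\Big\{1-\frac{2u}{k+u+z}+40(u-k)-b(z-\hat z)\Big\}.
\]
If $k\ge1/20$, the expression is nondecreasing in $u$, so we may take $u=k$. As $n\to\infty$, the pair $(k,\hat z)$ tends to $(1/10,3/20)$ almost surely. At this limit the expression is concave in $z$, has zero derivative at $z=3/20$, and equals $3/7$ there. The loss is uniformly bounded for this link, so $\limsup_nr_n(f_2)\le3/7<1/2$.

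(b) Consider calibrated scorers, those with $\E[Y\mid f]=f$, whose law $\nu$ has finite support and mean $1/5$. Any two such laws are realized on one distribution by drawing the scores independently given $Y$.

Let $H(p)=\inf_s\{p\,\ell(s,1)+(1-p)\,\ell(s,0)\}$. Over any finite set of scores, the largest minimizer of this expression is nondecreasing in $p$, by the assumption on $\ell$. Monotone links can therefore approach all of the pointwise infima at once, and
\[
r_1(f)=\int H\,d\nu .
\]
A classifier $h$ has F$_1\ge2t$ exactly when $\E[h(Y-t)]\ge t/5$. Hence $V(f)$ is twice the root of
\[
\Phi_\nu(t)=\int(p-t)_+\,d\nu(p)-t/5,
\]
a strictly decreasing function with slopes at least $-6/5$.

On the points $(0,\frac15,\frac25,1)$, define
\[
\nu_1=\tfrac1{40}(8,27,4,1),\qquad\nu_2=\tfrac1{30}(19,4,3,4).
\]
Both have mean $1/5$, and $\Phi_{\nu_j}(j/5)=0$. For $j=1,2$, let $\sigma_j$ be the signed measure that removes mass $1/10$ from $j/5$ and adds mass $1/20$ at each of $(j-1)/5$ and $(j+1)/5$. Adding $\sigma_j$ to either law preserves the mean. It raises $\Phi(j/5)$ by $1/100$ and leaves $\Phi((3-j)/5)$ unchanged. So for both values of $j$, the law $\nu_j+\sigma_j$ has an F$_1$ score larger than that of $\nu_j+\sigma_{3-j}$ by at least $2\cdot\frac1{100}\cdot\frac56=\frac1{60}$.

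The difference between their linked risks is $\int H\,d(\sigma_j-\sigma_{3-j})$. The two differences sum to zero, so one of them is nonnegative. For that $j$, let $f_1$ and $f_2$ have laws $\nu_j+\sigma_j$ and $\nu_j+\sigma_{3-j}$.
\end{proof}

\end{document}
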